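# Persistent Bias in the Distributionally Robust Kalman Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein balls around the process and measurement noise contain biased distributions, and a bias accumulates in a filter. We determine its cost for observable time-invariant systems with nondegenerate Gaussian nominal distributions. For i.i.d. noise with an unknown law, the minimax long-run error over all causal filters is the value of one semidefinite program (SDP), provided the initial-state ball covers an offset computed by that SDP. The program adds one matrix variable to that of the steady-state distributionally robust Kalman filter (DRKF) of Jang, Hakobyan and Yang, and a linear filter attains its value. The same value is the limit for slowly drifting biases, with no condition on the initial state. We give exact tests for when the error predicted by the DRKF is achievable, and show that the DRKF can miss the minimax error by an unbounded factor.

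For i.i.d. noise and filters that do not know the horizon $T$, we also find the sharp growth of the cumulative excess error. If a Hautus-type inequality holds strictly, the growth is $2\kappa\log\log T$ with an explicit $\kappa$, whereas affine filters pay order $\log T$ when $\kappa>0$. If the inequality fails, the growth is $(\beta+o(1))\log T$ with an explicit $\beta$, under the initial-state condition and a simple-eigenvalue condition.

## 1 Introduction

The Kalman filter (KF) needs the means and covariances of the noise [2]. Errors in the two act differently. A wrong covariance misweights independent disturbances, whereas a wrong mean pushes the estimate in the same direction at every step. The classical remedy is to estimate the bias from the innovations [3]. It is incomplete, because $n_y$ outputs can reveal at most $n_y$ constant disturbances [4].

Distributionally robust state estimation instead minimizes the worst-case mean-square error (MSE) over a set of noise laws [5, 6]. Jang, Hakobyan and Yang [1] put one Wasserstein ball on the process noise and another on the measurement noise. They obtain a constant-gain DRKF from a stationary SDP. They argue that the adversary has no use for the means [1, Remark 2], and they also compute the steady-state bias that a wrong mean produces [1, Corollary 5]. The laws producing this bias belong to the balls. This raises the question studied here:

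*What is the smallest steady-state error that a filter can guarantee over these two balls, biased laws included, and how quickly can it be reached?*

Earlier work treats the means in three ways.

1. **The means are fixed or restricted.** Linear policies are optimal for zero-mean noise [7, 9]. The extension in [8] allows means but requires vanishing cross second moments, which excludes i.i.d. biased noise. The filter in [10] adapts the means separately and holds them fixed in its minimax step.
2. **One ball covers the whole noise trajectory** [11, 12]. The adversary may then correlate the noise over time, so there is no common law to learn.
3. **A common law has an unknown mean.** Schöbi et al. [9] show that an affine–Gaussian saddle point can then fail to exist, and leave the optimality of affine policies open. Fiechtner and Blanchet [13] show that affine policies can be suboptimal at a finite horizon. For fully observed control, they solve the worst-case problem within the affine class and find the minimax regret against a law-aware oracle.

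To our knowledge, the third setting has no minimax solution over all causal estimators under partial observation. Partial observation matters because part of the bias is then invisible. We contribute the following.

- **Minimax value from one SDP.** The invisible biases enter the stationary SDP through one matrix variable, and the resulting relaxation is exact. For i.i.d. noise, a linear filter with $n_y$ extra states guarantees its value. No causal filter does better if the initial-state ball covers the worst invisible offset (Theorem 1).
- **Exact optimality tests.** Three nested matrix inequalities decide when the error predicted in [1] is achieved under time-varying laws, by the DRKF under i.i.d. laws, and by some filter under i.i.d. laws. The last test assumes a positive initial-state radius (Theorem 2).
- **Sharp cost of learning the bias.** For i.i.d. noise and an unknown horizon, the optimal cumulative excess error has a bounded regime, a $\log\log T$ regime and a $\log T$ regime. We find the leading constants, apart from two degenerate cases and subject to the same initial-state condition. Every affine filter has the wrong order in the middle regime (Theorems 3 and 4).
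- **Drifting bias.** If the means move by at most $\varepsilon>0$ per step, the minimax error is within $O(\sqrt\varepsilon)$ of the SDP value, for every initial-state radius (Theorem 5).

Several tools are borrowed. Correcting a bias-blind filter by its innovations is Friedland's idea [3]. The form of the least-favorable covariances comes from [5, 6]. Exactness under two quadratic constraints is familiar from optimal recovery [14] and SDP rank reduction [15]. Lifting the mean to a matrix, and trading covariance for mean in lower bounds, appear in [13]. Iterated-logarithm thresholds and lower bounds come from sequential testing and model selection [16–18].

The expansion $c(\log T-\log\log T)+O(1)$ in [13] concerns oracle regret at a known horizon. Our $\log\log T$ term is the leading term of a different quantity.

Section 2 states the problem, and Section 3 constructs the filter. Section 4 gives the tests and rates, and Section 5 works out examples. Proofs are in the appendices.

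## 2 Problem Setup

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\preceq$ for the Loewner order. The index $j$ ranges over $\{w,v\}$. A noise covariance is always $\Sigma=\operatorname{blkdiag}(\Sigma_w,\Sigma_v)$, and a noise mean is $\mu=(\mu_w,\mu_v)$. Constants in $O(\cdot)$ never depend on time or on the admissible noise law. The constant $\rho\in(0,1)$ may change from line to line.

### 2.1 Estimation with Unknown Noise Means

Consider
$$x_{t+1}=Ax_t+w_t,\qquad y_t=Cx_t+v_t, \tag{1}$$
with $x_t\in\mathbb R^{n_x}$ and $y_t\in\mathbb R^{n_y}$. The vectors $x_0,w_0,v_0,w_1,v_1,\dots$ are independent. Their laws lie in type-2 Wasserstein balls of radii $\theta_0,\theta_w,\theta_v$ around $\mathcal N(0,\hat\Sigma_0)$, $\mathcal N(0,\hat\Sigma_w)$, $\mathcal N(0,\hat\Sigma_v)$, respectively. Known nominal means can be subtracted, so we take them to be zero.

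**Assumption 1.** The pair $(A,C)$ is observable, the nominal covariances are positive definite, $\theta_w,\theta_v>0$, and $\theta_0\ge0$.

This assumption holds throughout. For $t\ge1$, let $\xi_t=(w_{t-1},v_t)$, with mean $\mu_t$ and covariance $\Sigma_t$. We use three nested ambiguity sets:

- $\mathbb D_\infty$ allows any laws from the balls at each stage, as in [1];
- $\mathbb D_\varepsilon$ also requires $|\mu_{t+1}-\mu_t|\le\varepsilon$;
- $\mathbb D_{\rm iid}$ requires one common law for the $w_t$ and one for the $v_t$.

A filter $\psi$ is a sequence of measurable maps $\psi_t(y_0,\dots,y_t)$, not depending on a horizon. Define
$$J_T(\psi,\mathbb Q)=\sum_{t=1}^T\mathbb E_{\mathbb Q}|x_t-\psi_t|^2,\qquad V(\psi,\mathbb D)=\limsup_{T\to\infty}\frac1T\sup_{\mathbb Q\in\mathbb D}J_T(\psi,\mathbb Q).$$
The minimax value is $V(\mathbb D)=\inf_\psi V(\psi,\mathbb D)$.

### 2.2 Wasserstein Balls and the Steady-State DRKF

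The squared Wasserstein distance between $\mathcal N(m,S)$ and $\mathcal N(0,\hat S)$ is $|m|^2+\mathcal B^2(S,\hat S)$, where
$$\mathcal B^2(S,\hat S)=\operatorname{Tr}\big[S+\hat S-2(\hat S^{1/2}S\hat S^{1/2})^{1/2}\big].$$
This function is convex in $S$. For $S,\hat S\succ0$, there is a unique $U\succ0$ with $S=U\hat SU$. The gradient in $S$ is then $I-U^{-1}$, and $\mathcal B^2=\mathbb E|U\hat z-\hat z|^2$ for $\hat z\sim\mathcal N(0,\hat S)$ [19].

A gain $K$ defines the filter
$$r_t=y_t-CA\bar x_{t-1},\qquad \bar x_t=A\bar x_{t-1}+Kr_t,\qquad \bar x_{-1}=0. \tag{2}$$
Put $F=(I-KC)A$ and $B=[\,I-KC,\ -K\,]$. For $t\ge1$, the error $e_t=x_t-\bar x_t$ satisfies
$$e_t=Fe_{t-1}+B\xi_t,\qquad r_t=CAe_{t-1}+[\,C,\ I\,]\xi_t. \tag{3}$$

For Schur stable $F$, let $M(K)=\operatorname{blkdiag}(M_w,M_v)$ be the block-diagonal part of $\sum_{k\ge0}(F^kB)^\top F^kB$. Set
$$p(\Sigma)=\inf_{K:\ F\text{ Schur}}\operatorname{Tr}[M(K)\Sigma].$$
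This function is concave, monotone and upper semicontinuous on $\Sigma\succeq0$.

For $\Sigma\succ0$, the Riccati recursion converges to a posterior covariance $P(\Sigma)$. Its Kalman gain $K$ attains the infimum, and $p(\Sigma)=\operatorname{Tr}P(\Sigma)$ [2]. The implicit function theorem shows that $p$ is smooth there, so $\nabla p(\Sigma)=M(K)$.

The stationary SDP of [1] computes
$$V^\circ=\max\{p(\Sigma):\ \mathcal B(\Sigma_j,\hat\Sigma_j)\le\theta_j\text{ for both }j\}. \tag{4}$$
The steady-state DRKF $\psi^\circ$ is (2) with the Kalman gain of the maximizer. Thus $V^\circ$ is the worst error of a filter that is told the i.i.d. noise law. It is a max-min value, and it is a lower bound on all three minimax values.

## 3 Bias-Corrected Distributionally Robust Kalman Filter

### 3.1 A Stationary SDP with an Invisible Offset

Define
$$N=\begin{bmatrix}N_w\\N_v\end{bmatrix}=\begin{bmatrix}I-A\\-C\end{bmatrix}.$$
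Adding $d$ to $x_0$ and $Nd$ to the noise shifts every state by $d$ and leaves every output unchanged. The adversary can therefore divide its budget between covariance and an invisible offset. Replacing $dd^\top$ by a matrix $Z$ gives
$$V^*=\max_{\Sigma,Z\succeq0}\ p(\Sigma)+\operatorname{Tr}Z\quad\text{s.t.}\quad \mathcal B^2(\Sigma_j,\hat\Sigma_j)+\operatorname{Tr}[N_jZN_j^\top]\le\theta_j^2\text{ for both }j. \tag{5}$$

**Lemma 1.**

(i) Problem (5) has a maximizer $(\Sigma^*,dd^\top)$ with $\Sigma^*\succ0$, at which both constraints are active. The matrix $\Sigma^*$ is unique.

(ii) Let $K$ be the Kalman gain of $\Sigma^*$ and let $M=M(K)$. Write $\Sigma_j^*=U_j\hat\Sigma_jU_j$ with $U_j\succ0$. There are unique $\gamma_j>0$ with $M_j=\gamma_j(I-U_j^{-1})$. With $\Gamma=\operatorname{blkdiag}(\gamma_wI,\gamma_vI)$ and $\Theta=N^\top\Gamma N$,
$$\Theta\succeq I,\qquad\Theta d=d. \tag{6}$$

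(iii) There is $c>0$ such that any admissible noise vector $\xi$, with mean $\mu$ and covariance $\Sigma$, can be coupled with $\xi^*\sim\mathcal N(0,\Sigma^*)$ so that
$$\operatorname{Tr}[M\Sigma]+\mu^\top\Gamma\mu+c\,\mathbb E|\xi-\mu-\xi^*|^2\le V^*. \tag{7}$$

All statements except (6) also hold for (4), with $d=0$ and $V^\circ$ in place of $V^*$.

Objects associated with (4) carry a superscript $\circ$. Unmarked objects refer to (5). Inequality (7) says that $\mu^\top\Gamma\mu$ is the price, in lost variance, that the adversary pays for a bias $\mu$.

**Corollary 1.** $V^*$ is the value of the SDP
$$\begin{aligned}\max\ \ &\operatorname{Tr}P+\operatorname{Tr}Z\\ \text{s.t.}\ \ &X=APA^\top+\Sigma_w,\qquad P\succeq0,\quad Z\succeq0,\\ &\begin{bmatrix}X-P&XC^\top\\CX&CXC^\top+\Sigma_v\end{bmatrix}\succeq0,\qquad\begin{bmatrix}\hat\Sigma_j&Y_j\\Y_j^\top&\Sigma_j\end{bmatrix}\succeq0,\\ &\operatorname{Tr}[\Sigma_j+\hat\Sigma_j-2Y_j]+\operatorname{Tr}[N_jZN_j^\top]\le\theta_j^2\qquad(j=w,v).\end{aligned}$$

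Setting $Z=0$ recovers the SDP of [1], without its redundant eigenvalue constraints. Both results are proved in Appendix A.1.

### 3.2 The Minimax Filter

Run (2) with the gain from Lemma 1. Let $\Sigma_r$ be the steady-state innovation covariance under $\Sigma^*$, and put $\eta_t=\Sigma_r^{-1/2}r_t$. A constant bias $\mu$ gives $e_t$ and $\eta_t$ the limiting means $G\mu$ and $H\mu$, where
$$G=(I-F)^{-1}B,\qquad H=\Sigma_r^{-1/2}\big(CAG+[\,C,\ I\,]\big).$$
Let $N^\dagger=\Theta^{-1}N^\top\Gamma$.

**Lemma 2.** We have $GN=I$ and $\ker H=\operatorname{range}N$, and $H$ has full row rank. With $L=(G-N^\dagger)H^\top(HH^\top)^{-1}$,
$$G=N^\dagger+LH.$$
The map $\mu\mapsto(a,h)=(N^\dagger\mu,H\mu)$ is a bijection, and for some $\Omega\succ0$,
$$\mu^\top\Gamma\mu=a^\top\Theta a+h^\top\Omega h\ \ge\ |a|^2. \tag{8}$$

The innovations reveal $h$, so the filter can remove the part $Lh$ of its bias. By (8), the remaining part $a$ gains the adversary no more than it costs. This leads to
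$$\psi_t^{\rm lin}=\bar x_t+L\,\frac1t\sum_{s=1}^t\eta_s. \tag{9}$$

**Theorem 1 (Minimax value).** For every $\theta_0\ge0$,
$$\sup_{\mathbb Q\in\mathbb D_{\rm iid}}\mathbb E_{\mathbb Q}|x_t-\psi^{\rm lin}_t|^2\le V^*+O(1/t).$$
If $\theta_0\ge|d|$, there are two Gaussian models in $\mathbb D_{\rm iid}$ such that the MSE of every filter at time $t$, averaged over the two, is at least $V^*-O(\rho^t)$. In that case $V(\mathbb D_{\rm iid})=V^*$, and (9) is minimax among all causal filters.

Appendix A.2 proves Lemma 2 and Theorem 1. The condition on $\theta_0$ prevents the initial transient from revealing the offset. It is void when $d=0$.

### 3.3 Algorithm and Complexity

Offline, one solves the SDP of Corollary 1 and computes $K,\Sigma_r,\Gamma$ and $L$. Compared with [1], the SDP has one more $n_x\times n_x$ variable. Online, one runs (2), updates a running mean in $\mathbb R^{n_y}$, and outputs (9). The cost per step has the same order as that of a steady-state KF.

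## 4 Theoretical Analysis

### 4.1 When the DRKF Value Is Achievable

Let $G^\circ(\omega)=(I-e^{-\mathrm i\omega}F^\circ)^{-1}B^\circ$ be the frequency response of the DRKF error. Consider three conditions, all computable from the solution of (4):

- **(a)** $\|G^\circ(\omega)(\Gamma^\circ)^{-1/2}\|\le1$ for every $\omega$.
- **(b)** $\|G^\circ(0)(\Gamma^\circ)^{-1/2}\|\le1$.
- **(c)** $\gamma_w^\circ(I-A)^\top(I-A)+\gamma_v^\circ C^\top C\succeq I$.

Clearly (a) implies (b), and (b) implies (c) because $G^\circ(0)N=I$. Condition (c) is a quantitative form of the Hautus observability test at the point $1$.

**Theorem 2 (Optimality tests).**

(i) $V(\mathbb D_\infty)=V^\circ$ if and only if (a) holds. In that case the DRKF is minimax over $\mathbb D_\infty$.

(ii) $V(\psi^\circ,\mathbb D_{\rm iid})=V^\circ$ if and only if (b) holds.

(iii) $V^*=V^\circ$ if and only if (c) holds. For $\theta_0>0$, this is also equivalent to $V(\mathbb D_{\rm iid})=V^\circ$.

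Appendix B.1 contains the proof.

**Remark 1.** For a fixed nominal model, (a) holds when both noise radii are small. Indeed, $U_j^\circ\to I$ while $M_j^\circ$ has a nonzero limit, so $\gamma_j^\circ\to\infty$, and $G^\circ$ stays bounded. Biases are then harmless, as [1] anticipates.

### 4.2 Convergence to the Minimax Value

We measure the cost of learning the bias by
$$R_T(\psi)=\sup_{\mathbb Q\in\mathbb D_{\rm iid}}J_T(\psi,\mathbb Q)-TV^*.$$
Theorem 1 gives $R_T(\psi^{\rm lin})=O(\log T)$. That filter pays for estimating a bias even when there is none. A threshold avoids most of this expense.

Let $\Pi$ be the orthogonal projector onto $\ker(\Theta-I)$, and let $G_1=G-\Pi LH$. Define
$$\beta=\|\Pi L\|_F^2,\qquad\kappa=\min\{k\ge0:\ G_1^\top G_1\preceq\Gamma+kH^\top H\}.$$
For $t\ge16$, let $u_t$ be the average of $\eta_s$ over $\sqrt t\le s\le t-\sqrt t$. Given $\alpha>1$, set
$$\psi_t^\alpha=\bar x_t+\Pi Lu_t+(I-\Pi)Lu_t\,\mathbf 1\{|u_t|>\tau_t\},\qquad\tau_t^2=\frac{2\alpha\log\log t}{t}. \tag{10}$$
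For $t<16$, use $\psi_t^\alpha=\bar x_t$.

**Theorem 3 (Upper bound).** The constant $\kappa$ is finite. For every $\theta_0\ge0$ and $\alpha>1$,
$$R_T(\psi^\alpha)\le\beta\log T+(2\alpha\kappa+o(1))\log\log T.$$

The bound covers all laws in the balls, including those with only two finite moments. A Gaussian threshold suffices because (7) charges the adversary at every step for departing from the least-favorable Gaussian.

**Theorem 4 (Lower bounds).**

(i) If $\Theta\succ I$, every filter satisfies $\limsup_TR_T/\log\log T\ge2\kappa$.

(ii) If $\Theta\succ I$ and $\kappa>0$, every filter that is affine in the observations satisfies $\limsup_TR_T/\log T>0$.

(iii) If $0<|d|\le\theta_0$, every filter satisfies $\limsup_TR_T/\log T\ge|L^\top d|^2/|d|^2$.

Combining the two theorems gives three regimes.

**Corollary 2.**

1. If (b) holds, then $R_T(\psi^\circ)=O(1)$.
2. If (b) fails and (c) holds strictly, then $\kappa>0$ and
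$$\inf_\psi\ \limsup_{T\to\infty}\frac{R_T(\psi)}{\log\log T}=2\kappa.$$
The best order for affine filters is $\log T$, and the DRKF has order $T$.
3. If (c) fails, $\theta_0\ge|d|$, and the eigenvalue $1$ of $\Theta$ is simple, then
$$\min_\psi\ \limsup_{T\to\infty}\frac{R_T(\psi)}{\log T}=\beta.$$

These results are proved in Appendix C. We do not determine the sharp constant in two degenerate cases: when (b) fails and (c) holds but not strictly, and when (c) fails and the eigenvalue $1$ is multiple. Theorem 3 still applies to both.

### 4.3 Drifting Bias

A drifting bias can build up the invisible offset gradually, so the condition on $\theta_0$ disappears.

**Theorem 5.** For every $\theta_0\ge0$ and $0<\varepsilon\le1$,
$$V^*\le V(\mathbb D_\varepsilon)\le V^*+O(\sqrt\varepsilon).$$
The upper bound holds for the time-invariant filter $\psi_t=\bar x_t+L\tilde u_t$, where $\tilde u_0=0$ and $\tilde u_t=(1-\sqrt\varepsilon)\tilde u_{t-1}+\sqrt\varepsilon\,\eta_t$.

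See Appendix B.2 for the proof. The covariances may vary arbitrarily within the balls here.

## 5 Examples

### 5.1 A Slow Random Walk

Take $A=C=1$, $\hat\Sigma_w=s^2$, $\hat\Sigma_v=1$ and $\theta_w=s$, and let $s\to0$. Then $\Sigma_w^\circ=4s^2$ and $\Sigma_v^\circ=(1+\theta_v)^2$. The scalar Riccati equation gives
$$p^2+p\Sigma_w=\Sigma_w\Sigma_v,\qquad K=\frac p{\Sigma_v},\qquad M_w=\frac{(1-K)^2}{K(2-K)},\qquad M_v=\frac K{2-K}.$$
Also $G=[(1-K)/K,\,-1]$, $H=[\Sigma_w^{-1/2},\,0]$, $L^2=(1-K)\Sigma_v$ and $\Theta=\gamma_v$.

*The predicted error is achievable, but not by the DRKF.* Let $\theta_v=s/2$. Then $\gamma_v^\circ=M_v^\circ(1+\theta_v)/\theta_v\to2$, so (c) holds strictly and $V(\mathbb D_{\rm iid})=V^\circ\sim2s$. The admissible shift $\mu_w=s$ gives the DRKF a bias $s(1-K)/K\to1/2$. Hence
$$\frac{V(\psi^\circ,\mathbb D_{\rm iid})}{V(\mathbb D_{\rm iid})}\ge\frac{1-o(1)}{8s}\longrightarrow\infty.$$
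Here $\kappa=L^2\gamma_v/(\gamma_v-1)-\gamma_w\Sigma_w\to2$. The optimal coefficient of $\log\log T$ therefore tends to $4$.

*The predicted error is not achievable.* Fix $\theta_v>0$ and $\theta_0\ge\theta_v$. Then $V^\circ\to0$, while $\theta_v^2\le V^*\le\theta_v^2+V^\circ$. The adversary spends almost all its measurement budget on a sensor offset. Thus $\Sigma_v^*\to1$ and $\beta\to1$.

### 5.2 A Memoryless System

Take $A=0$, $C=1$, unit nominal variances, and $\theta_w=\theta_v=\theta$. Then $V^\circ=(1+\theta)^2/2$ and $\gamma_j^\circ=(1+\theta)/(4\theta)$. All three tests reduce to $\theta\le1$. For $\theta>1$,
$$V^*=\max_{0\le b\le\theta}\Big\{\frac{(1+b)^2}2+\theta^2-b^2\Big\}=1+\theta^2>V^\circ.$$
Since the system has no memory, the two-model argument of Theorem 1 applies to a single step. So even the one-step optimality statement [1, Theorem 5] needs a further condition when the balls include biased laws.

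## 6 Conclusions

A constant bias splits into a part that the innovations reveal and a state offset that they do not. The offset determines the minimax value through one extra SDP variable. The revealed part determines the cost of learning, which can be as small as $\log\log T$ when every affine filter pays $\log T$.

Three cases remain open: the i.i.d. value when $\theta_0<|d|$, the value over $\mathbb D_\infty$ when (a) fails, and the degenerate constants of Section 4.2. Separate balls for several sensors would also need a new argument, since our rank reduction uses exactly two constraints.

## Appendix A: Proofs for the SDP and the Filter

### A.1 Proof of Lemma 1 and Corollary 1

*Existence.* Observability gives $N$ full column rank. The feasible set of (5) is therefore compact, and a maximizer exists.

Suppose its block $\Sigma_j$ is singular, and add $sI$. This increases $\operatorname{Tr}\Sigma_j$ by $O(s)$, and it increases $\operatorname{Tr}(\hat\Sigma_j^{1/2}\Sigma_j\hat\Sigma_j^{1/2})^{1/2}$ by at least $(s\lambda_{\min}(\hat\Sigma_j))^{1/2}$. For small $s>0$, feasibility is preserved and $p$ does not decrease. We may thus take $\Sigma^*\succ0$.

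*Rank.* Suppose an optimal $Z=YY^\top$ has rank $k\ge2$, where $Y$ has $k$ columns. Since $k(k+1)/2>2$, some nonzero symmetric $D$ satisfies $\operatorname{Tr}[N_jYDY^\top N_j^\top]=0$ for both $j$. Then $Y(I+sD)Y^\top$ is feasible for small $s$ of either sign, so optimality forces $\operatorname{Tr}[YDY^\top]=0$. Move $s$ until the rank drops, and repeat. This yields $Z=dd^\top$.

*Multipliers.* The problem is convex, and both constraints are strict at $(\hat\Sigma,0)$. The KKT conditions give $\gamma_j\ge0$ with $M_j=\gamma_j(I-U_j^{-1})$, together with (6). The Kalman gain is nonzero and $I-KC$ is invertible, so both $M_j$ are nonzero. Hence $\gamma_j>0$ is uniquely determined, $U_j\ne I$, and both constraints are active. Also $\gamma_jI-M_j=\gamma_jU_j^{-1}\succ0$.

*Inequality (7).* Couple block $j$ of $\xi$ optimally with $\hat z\sim\mathcal N(0,\hat\Sigma_j)$, independently for the two blocks. If $z$ is the centered block, then $|\mu_j|^2+\mathbb E|z-\hat z|^2\le\theta_j^2$. Expanding shows that
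$$z^\top M_jz-\gamma_j|z-\hat z|^2+(z-U_j\hat z)^\top(\gamma_jI-M_j)(z-U_j\hat z) \tag{11}$$
does not depend on $z$. Evaluating it at $z=U_j\hat z$ gives the expectation $\operatorname{Tr}[M_j\Sigma_j^*]-\gamma_j\mathcal B^2(\Sigma_j^*,\hat\Sigma_j)$.

Let $\xi^*$ have the blocks $U_j\hat z$, and take $c=\lambda_{\min}(\Gamma-M)$. Summing over $j$ bounds the left side of (7) by
$$p(\Sigma^*)+\sum_j\gamma_j\big(\theta_j^2-\mathcal B^2(\Sigma_j^*,\hat\Sigma_j)\big)=p(\Sigma^*)+d^\top\Theta d=V^*.$$

*Uniqueness.* Any maximizer can be reduced to $(\Sigma,d'd'^\top)$ without changing $\Sigma$. Apply (7) to $\mathcal N(Nd',\Sigma)$. Since $\operatorname{Tr}[M\Sigma]+d'^\top\Theta d'\ge p(\Sigma)+|d'|^2=V^*$, the coupling error vanishes. Hence $\Sigma=\Sigma^*$. Omitting $Z$ throughout proves the statements for (4).

*The SDP.* The constraints involving $Y_j$ are the standard representation of $\mathcal B^2$ [1, 19]. Multiplying the first block inequality by $[I,-K]$ and its transpose gives $P\preceq FPF^\top+B\Sigma B^\top$ for every gain. Thus $\operatorname{Tr}P\le p(\Sigma)$, and $P(\Sigma)$ attains equality when $\Sigma\succ0$. Finally, $U_j\succeq I$ gives $\Sigma_j^*\succeq\lambda_{\min}(\hat\Sigma_j)I$, and likewise for $\Sigma_j^\circ$. These are the extra constraints of [1]. ∎

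### A.2 Proof of Lemma 2 and Theorem 1

Direct multiplication gives $BN=I-F$, so $GN=I$ and $HN=0$. Conversely, $m=G\mu$ satisfies
$$m=Am+\mu_w-Kr,\qquad r=C(Am+\mu_w)+\mu_v=\Sigma_r^{1/2}H\mu.$$
If $H\mu=0$, these equations give $\mu=Nm$. Hence $\ker H=\operatorname{range}N$, and $H$ has rank $n_y$.

The matrix $G-N^\dagger$ vanishes on $\ker H$, so it equals $LH$. Moreover, $NN^\dagger$ is the $\Gamma$-orthogonal projector onto $\ker H$, and $H$ is a bijection from $\ker N^\dagger$ to $\mathbb R^{n_y}$. Together with (6), this proves Lemma 2.

For the upper bound, (3) gives
$$\mathbb Ee_t=G\mu+O(\rho^t),\qquad\mathbb E\eta_t=H\mu+O(\rho^t),\qquad\operatorname{Tr}\operatorname{cov}(e_t)=\operatorname{Tr}[M\Sigma]+O(\rho^t).$$
Also, $\operatorname{cov}(e_t,\eta_s)$ and $\operatorname{cov}(\eta_t,\eta_s)$ are $O(\rho^{|t-s|})$. The MSE of (9) is therefore $\operatorname{Tr}[M\Sigma]+|N^\dagger\mu|^2+O(1/t)$. Now apply (8) and (7).

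For the lower bound, let $P_t$ be the KF posterior covariance under a constant $\Sigma\succ0$. The Riccati map $\mathcal R:P_{t-1}\mapsto P_t$ is monotone and concave. Since $\mathcal R(0)\succ0$, we have $\mathcal R(0)\succeq(1-\rho)P(\Sigma)$ for some $\rho<1$. Induction gives
$$P_t\succeq(1-\rho^t)P(\Sigma), \tag{12}$$
with $\rho$ uniform on compact sets of positive definite $\Sigma$.

Take $x_0\sim\mathcal N(\pm d,\hat\Sigma_0)$ and noise $\mathcal N(\pm Nd,\Sigma^*)$. Both models are admissible. In each, $x_t'=x_t\mp d$ follows the centered Gaussian model and produces the same outputs. The average MSE is therefore
$$|d|^2+\mathbb E|x_t'-\psi_t|^2\ge|d|^2+\operatorname{Tr}P_t\ge V^*-O(\rho^t). \tag{13}$$
This proves Theorem 1. ∎

### A.3 Trading Covariance for Mean

Let $\Delta(\mu)=\sum_j\big||\mu_j|^2-|N_jd|^2\big|$.

**Lemma 3.** For small $\Delta(\mu)$, there is a covariance $\Sigma(\mu)=\Sigma(-\mu)$ such that $\mathcal N(\mu,\Sigma(\mu))$ is admissible and $\Sigma(\mu)=\Sigma^*+O(\Delta)$. Both $\operatorname{Tr}[M\Sigma(\mu)]$ and $p(\Sigma(\mu))$ equal
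$$V^*-\mu^\top\Gamma\mu+O(\Delta^2).$$
The same holds for (4), with $\Delta=|\mu|^2$.

*Proof.* Let $s_j=(\theta_j^2-|\mu_j|^2)^{1/2}/\mathcal B(\Sigma_j^*,\hat\Sigma_j)$. The constraints are active, so $s_j=1+O(\Delta)$. Let $\Sigma_j(\mu)$ be the covariance of $z=\hat z+s_j(U_j-I)\hat z$.

Then $|\mu_j|^2+\mathbb E|z-\hat z|^2=\theta_j^2$, and the last term of (11) has expectation $O(\Delta^2)$. This gives the formula for $\operatorname{Tr}[M\Sigma(\mu)]$. The formula for $p$ follows because $p$ is smooth and tangent to $\Sigma\mapsto\operatorname{Tr}[M\Sigma]$ at $\Sigma^*$. ∎

## Appendix B: Proofs for the Optimality Tests and Drifting Bias

For every model in $\mathbb D_\infty$ and every stabilizing gain, independence and (3) give
$$\sum_{t\le T}\operatorname{Tr}\operatorname{cov}(e_t)\le\sum_{t\le T}\operatorname{Tr}[M(K)\Sigma_t]+O(1). \tag{14}$$

### B.1 Proof of Theorem 2

In parts (i) and (ii), all matrices refer to (4), and we omit their superscripts.

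*(i), sufficiency.* Under (a), Parseval's identity gives $\sum_{t\le T}|\mathbb Ee_t|^2\le\sum_{t\le T}\mu_t^\top\Gamma\mu_t+O(1)$. Adding (14) and applying (7) yields $J_T\le TV^\circ+O(1)$.

*(i), necessity.* We use the random-sign argument behind Assouad's lemma [20]. If (a) fails, the corresponding $\ell^2$ gain exceeds one. There is then a real input $\nu_1,\dots,\nu_b$ whose response $f_i=Ff_{i-1}+B\nu_i$, with $f_0=0$, satisfies
$$\chi:=\sum_{i=1}^b\big(|f_i|^2-\nu_i^\top\Gamma\nu_i\big)>0.$$
Fix a small $s>0$ and draw independent uniform signs $\sigma_k$. Given the signs, let
$$\xi_{kb+i}\sim\mathcal N\big(s\sigma_k\nu_i,\Sigma(s\nu_i)\big),$$
with nominal $x_0$ and $v_0$. Each sign sequence defines a model in $\mathbb D_\infty$.

Let $\check x_t,P_t,K_t$ be the KF for these covariances and zero means. The covariances lie between $(1\pm O(s^2))\Sigma^\circ$. By monotonicity and homogeneity of the Riccati recursion, $P_t=P(\Sigma^\circ)+O(s^2)$ and $K_t=K+O(s^2)$ for large $t$. Completing the square in the gain then gives
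$$P_t=FP_{t-1}F^\top+B\Sigma_tB^\top+O(s^4).$$
By Lemma 3, the long-run average of $\operatorname{Tr}P_t$ is at least $V^\circ-(s^2/b)\sum_i\nu_i^\top\Gamma\nu_i-O(s^4)$.

Given the signs and the outputs, the conditional mean of $x_t$ is $\check x_t+m_t$, where $m_t$ is linear in the signs. Any filter therefore has average MSE $\operatorname{Tr}P_t+\mathbb E|\psi_t-\check x_t-m_t|^2$. For large $t=kb+i$, the coefficient of $\sigma_k$ in $m_t$ is $f=s(f_i+O(s^2))$.

Fix all the other signs. The two remaining output laws are at total variation distance $O(s)$, because only $b$ noise means differ. For every vector $g$, we have $(|g-f|^2+|g+f|^2)/2\ge|f|^2$. Integrating against the minimum of the two laws gives
$$\mathbb E|\psi_t-\check x_t-m_t|^2\ge s^2|f_i|^2-O(s^3).$$
Thus $V(\mathbb D_\infty)\ge V^\circ+s^2\chi/b-O(s^3)>V^\circ$ for small $s$.

*(ii).* Under an i.i.d. law, the DRKF has MSE $\operatorname{Tr}[M\Sigma]+|G(0)\mu|^2+O(\rho^t)$. If (b) holds, (7) bounds this by $V^\circ+O(\rho^t)$. Otherwise choose $\nu$ with $|G(0)\nu|^2>\nu^\top\Gamma\nu$. By Lemma 3, the law $\mathcal N(s\nu,\Sigma(s\nu))$ gives a limiting MSE above $V^\circ$ for small $s$.

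*(iii).* Under (c), the point $(\Sigma^\circ,0)$ and the multipliers $\gamma_j^\circ$ satisfy the KKT conditions of (5). Hence $V^*=V^\circ$, and Theorem 1 gives $V(\mathbb D_{\rm iid})=V^\circ$. Conversely, if $V^*=V^\circ$, uniqueness gives $\Sigma^*=\Sigma^\circ$ and $\Gamma=\Gamma^\circ$. Then (6) gives (c).

Finally, suppose $V^*>V^\circ$ and $\theta_0>0$. For $0<s\le1$, the point $((1-s)\Sigma^\circ+s\Sigma^*,\,sdd^\top)$ is feasible and has value above $V^\circ$. Choose $s$ with $\sqrt s\,|d|\le\theta_0$, and apply the argument of (13) to this point. ∎

### B.2 Proof of Theorem 5

Under $\mathbb D_\varepsilon$, (3) gives $\mathbb Ee_t=G\mu_t+O(\varepsilon+\rho^t)$ and $\mathbb E\eta_t=H\mu_t+O(\varepsilon+\rho^t)$. Hence $\mathbb E\tilde u_t=H\mu_t+O(\sqrt\varepsilon)+o(1)$ as $t\to\infty$, uniformly over the models. The mean error of the filter is thus $N^\dagger\mu_t+O(\sqrt\varepsilon)+o(1)$.

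Exponential decay of covariances shows that $\operatorname{cov}(\tilde u_t)$ and $\operatorname{cov}(e_t,\tilde u_t)$ are $O(\sqrt\varepsilon)$. The upper bound follows from (14), (8) and (7).

For the lower bound, fix $s\in(0,1)$ and use Gaussian noise with covariance $\Sigma^s=(1-s)\hat\Sigma+s\Sigma^*$. By convexity,
$$\mathcal B^2(\Sigma_j^s,\hat\Sigma_j)+s|N_jd|^2\le s\theta_j^2<\theta_j^2.$$
Keep $x_0$ nominal, let $d_t=\min(1,t/t_0)\sqrt s\,d$, and use the means
$$\mu_t=\pm(d_t-Ad_{t-1},\,-Cd_t)=\pm Nd_t+O(1/t_0).$$
For large $t_0$, both models belong to $\mathbb D_\varepsilon$. They shift the state by $\pm d_t$ and have the same outputs. As in (13), $V(\mathbb D_\varepsilon)\ge p(\Sigma^s)+s|d|^2$. Let $s\to1$. ∎

## Appendix C: Proofs for Convergence

### C.1 Proof of Theorem 3

Use the coordinates $(a,h)$ of Lemma 2, and put $L_1=(I-\Pi)L$. Then $G_1\mu=a+L_1h$, and
$$|a+L_1h|^2-a^\top\Theta a=-a^\top(\Theta-I)a+2a^\top L_1h+|L_1h|^2.$$
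The right side depends on $a$ only through $(I-\Pi)a$, and $\Theta-I$ is positive definite on the range of $I-\Pi$. Its supremum over $a$ is therefore $O(|h|^2)$. So $\kappa$ is finite, and its definition reads
$$|a+L_1h|^2\le a^\top\Theta a+h^\top(\Omega+\kappa I)h\qquad\text{for all }a,h. \tag{15}$$

*Step 1: Gaussian coupling.* Fix a model in $\mathbb D_{\rm iid}$ with moments $(\mu,\Sigma)$, and let $(a,h)$ be the coordinates of $\mu$. Couple each $\xi_t$ with $\xi_t^*$ as in (7), independently over time. Let $\delta^2=\mathbb E|\xi_t-\mu-\xi_t^*|^2$, which is bounded by (7).

Drive (3) by $\xi_t^*$ from an independent $e_0^*\sim\mathcal N(0,P(\Sigma^*))$. The resulting whitened innovations $\eta_t^*$ are i.i.d. standard normal. The difference $\eta_t-h-\eta_t^*$ is the output of a stable system. Its initial state is bounded in $L^2$, and its inputs are independent and centered with second moment $\delta^2$.

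Let $n_t=t-O(\sqrt t)$ be the length of the window defining $u_t$. Averaging over it gives $z_t:=u_t-h=z_t^*+z_t'$, where
$$z_t^*\sim\mathcal N(0,I/n_t),\qquad\mathbb E|z_t'|^2=O(\delta^2/t+\rho^{\sqrt t}),\qquad\mathbb Ez_t=O(\rho^{\sqrt t}). \tag{16}$$

*Step 2: error decomposition.* Let $\hat h_t=u_t\mathbf 1\{|u_t|>\tau_t\}$. The error of (10) is $(e_t-G\mu)+m_t$, where
$$m_t=a+L_1(h-\hat h_t)-\Pi Lz_t.$$
The vector $m_t$ is bounded in $L^2$ and is determined by time $s=\lfloor t-\sqrt t\rfloor$. Also, $e_t-G\mu$ equals $F^{t-s}(e_s-G\mu)$ plus centered noise independent of $m_t$. The MSE is therefore $\operatorname{Tr}[M\Sigma]+\mathbb E|m_t|^2+O(\rho^{\sqrt t})$.

Since $\Pi L_1=0$, (16) gives
$$\mathbb E|m_t|^2=\mathbb E|a+L_1(h-\hat h_t)|^2+\beta/n_t+O(\delta/t+\rho^{\sqrt t}).$$
By (15) and (8), $|a+L_1(h-\hat h_t)|^2\le\mu^\top\Gamma\mu+D_t$, where
$$D_t=\kappa|h|^2\mathbf 1\{|u_t|\le\tau_t\}+\big(c_1|z_t|^2-c_2|h|^2\big)\mathbf 1\{|u_t|>\tau_t\},$$
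with $c_1=\|\Omega\|+\kappa$ and $c_2=\lambda_{\min}(\Omega)$. Summing and using (7) gives
$$J_T-TV^*\le-c\delta^2T+\beta\log T+\sum_{t=16}^T\mathbb ED_t+O(1+\delta\log T). \tag{17}$$

*Step 3: the threshold.* Fix $\lambda\in(0,1)$ with $\alpha(1-\lambda)^6>1$. Constants may now depend on $\lambda$. For suitable $c_3,c_4>0$,
$$\begin{aligned}D_t\le{}&\kappa|h|^2\mathbf 1\{|h|\le(1+\lambda)\tau_t\}+c_3|z_t|^2\mathbf 1\{|z_t|\ge(1-\lambda)\tau_t\}\\&+c_3|z_t|^2\mathbf 1\{|z_t|\ge c_4|h|,\ |h|>\lambda\tau_t\}.\end{aligned} \tag{18}$$
The first term covers the case $|u_t|\le\tau_t$ and $|h|\le(1+\lambda)\tau_t$. The other cases are as follows.

- If $|u_t|\le\tau_t$ and $|h|>(1+\lambda)\tau_t$, then $|z_t|\ge\lambda|h|/(1+\lambda)$.
- If $|u_t|>\tau_t$ and $|h|\le\lambda\tau_t$, then $|z_t|\ge(1-\lambda)\tau_t$.
- If $|u_t|>\tau_t$ and $|h|>\lambda\tau_t$, then $D_t>0$ requires $|z_t|^2>c_2|h|^2/c_1$.

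The first term of (18) is nonzero only when $t|h|^2\le2\alpha(1+\lambda)^2\log\log T$. Its sum is thus at most $2\alpha\kappa(1+\lambda)^2\log\log T$.

For the other terms, split according to whether $|z_t'|\ge\lambda|z_t|$. For any $x\ge0$,
$$|z_t|^2\mathbf 1\{|z_t|\ge x\}\le\frac{|z_t^*|^2}{(1-\lambda)^2}\mathbf 1\{|z_t^*|\ge(1-\lambda)x\}+\frac{|z_t'|^2}{\lambda^2}.$$
By (16), the terms in $z_t'$ contribute $O(1+\delta^2\log T)$ in total. Once $n_t\ge(1-\lambda)t$, a Chernoff bound shows that the Gaussian term has expectation
$$O\big(t^{-1}e^{-(1-\lambda)^4tx^2/2}\big).$$
For $x=(1-\lambda)\tau_t$, this is $O(t^{-1}(\log t)^{-\alpha(1-\lambda)^6})$, which is summable. For $x=c_4|h|$, the condition $|h|>\lambda\tau_t$ gives $1/t\le|h|^2/\lambda^2$. The sum is then $O(\sum_{t\ge1}|h|^2e^{-c_5t|h|^2})=O(1)$ for some $c_5>0$, uniformly in $h$.

Insert these bounds in (17). The quantity $O(\delta\log T)-c\delta^2T$ is bounded above uniformly in $\delta$ and $T$. Since $\lambda$ can be arbitrarily small, the theorem follows. ∎

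### C.2 Preliminaries for the Lower Bounds

Let $\mathbb Q_{\nu,\Sigma}$ be the i.i.d. Gaussian model with noise moments $(\nu,\Sigma)$ and nominal $x_0$. Write $\mathbb E_{\nu,\Sigma}$ for its expectation, and $\mathbb E_0$ for $\mathbb E_{0,\Sigma^*}$. Given a filter, put
$$g_t=\psi_t-\bar x_t,\qquad q_t^2=\mathbb E_0|g_t|^2.$$
We may assume $R_T=O(\log T)$, since otherwise all claims of Theorem 4 are immediate.

*Risk.* Under $\mathbb Q_{\nu,\Sigma}$, write the conditional mean of $x_t$ as $\bar x_t+G\nu+\zeta_t$. Orthogonality gives
$$\operatorname{Tr}P_t+\mathbb E|\zeta_t|^2=\mathbb E|e_t-G\nu|^2=\operatorname{Tr}[M\Sigma]+O(\rho^t).$$
By (12), $\mathbb E|\zeta_t|^2=O(\|\Sigma-\Sigma^*\|^2+\rho^t)$ for bounded $\nu$ and $\Sigma$ near $\Sigma^*$. The filter's MSE is $\operatorname{Tr}P_t+\mathbb E|g_t-G\nu-\zeta_t|^2$.

If $d=0$ and $T|\mu|^4\to0$, then (12), Lemma 3 and the triangle inequality give
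$$\Big(\sum_{t\le T}\mathbb E_{\mu,\Sigma(\mu)}|g_t-G\mu|^2\Big)^{1/2}\le\big(R_T+T\mu^\top\Gamma\mu+O(1)\big)^{1/2}+O(1). \tag{19}$$
Whenever $|d|\le\theta_0$, the same decomposition applied to (13) gives
$$\Big(\sum_{t\le T}q_t^2\Big)^{1/2}\le(R_T+O(1))^{1/2}+O(1). \tag{20}$$

*Changing the mean.* On $y_0,\dots,y_t$, the likelihood ratio of $\mathbb Q_{\pm\nu,\Sigma}$ to $\mathbb Q_{0,\Sigma}$ has the form $\Lambda^\pm=\exp(\pm S-\mathcal I_t/2)$. Here $S\sim\mathcal N(0,\mathcal I_t)$ under $\mathbb Q_{0,\Sigma}$, and $\mathcal I_t=\mathcal I_t(\nu,\Sigma)$.

Under $\Sigma^*$, the whitened innovations of the time-varying KF are independent, with identity covariance and means $H_s\nu$. Its gains converge to $K$ and $F$ is Schur, so $H_s\to H$. Changing $\Sigma$ changes the output covariance by a factor $1+O(\|\Sigma-\Sigma^*\|)$ in the Loewner order. Therefore
$$\mathcal I_t(\nu,\Sigma)=\big(1+O(\|\Sigma-\Sigma^*\|)\big)\big(t|H\nu|^2+o(t)|\nu|^2\big). \tag{21}$$

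*Changing the covariance.* Let $\varrho$ be the likelihood ratio of $\mathbb Q_{\nu,\Sigma}$ to $\mathbb Q_{\nu,\Sigma^*}$ on outputs up to a time $t\le T$. For one noise vector, the third moment of the corresponding ratio is $1+O(\|\Sigma-\Sigma^*\|^2)$. Independence and conditional Jensen give
$$\mathbb E_{\nu,\Sigma^*}\varrho^3\le\exp\big(O(T\|\Sigma-\Sigma^*\|^2)\big). \tag{22}$$
In particular, the total variation distance tends to zero when $T\|\Sigma-\Sigma^*\|^2\to0$.

*Summation.* For a constant $\ell>0$,
$$\sum_{t\le T}q_t\sqrt t\ge(\ell-o(1))T\quad\Longrightarrow\quad R_T\ge(\ell^2-o(1))\log T. \tag{23}$$
Indeed, summation by parts gives $\sum_{t\le T}q_t/\sqrt t\ge(\ell-o(1))\log T$. Cauchy–Schwarz then gives $\sum_{t\le T}q_t^2\ge(\ell^2-o(1))\log T$, and (20) applies.

### C.3 Proof of Theorem 4

In (i) and (ii), $\Theta\succ I$ forces $d=0$ and $\Pi=0$. If $\kappa=0$, part (i) follows from (13). Otherwise, minimality of $\kappa$ gives a nonzero null vector $\nu$ of $\Gamma+\kappa H^\top H-G^\top G$. This matrix is positive definite on $\ker H$ because $\Theta\succ I$. We can therefore normalize $\nu$ so that
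$$|H\nu|=1,\qquad|G\nu|^2-\nu^\top\Gamma\nu=\kappa.$$

*(i).* We may assume $R_T=O(\log\log T)$. Fix an integer $b\ge2$ and $0<\lambda<\lambda'<1$. Let
$$Y_i=\sum_{b^{i-1}<t\le b^i}|g_t|^2.$$
By (20), $\sum_{i\le2k}\mathbb E_0Y_i=O(\log k)$. So for each large $k$, some $i\in(k,2k]$ satisfies $\mathbb Q_{0,\Sigma^*}(Y_i>1)=O((\log k)/k)$.

Take $T=b^i$ and $\mu=\sqrt{2\lambda(\log k)/T}\,\nu$. By (21), $\mathcal I_T(\mu,\Sigma^*)=(2\lambda+o(1))\log k$. Under $\mathbb Q_{\mu,\Sigma^*}$, the log-likelihood ratio is $\mathcal N(\mathcal I_T/2,\mathcal I_T)$. It is thus below $\lambda'\log k$ with probability tending to one, and
$$\mathbb Q_{\mu,\Sigma^*}(Y_i>1)\le k^{\lambda'}O((\log k)/k)+o(1)\to0.$$
Since $T|\mu|^4\to0$, (22) gives the same conclusion under the admissible model $\mathbb Q_{\mu,\Sigma(\mu)}$.

On the event $Y_i\le1$,
$$\Big(\sum_{t\le T}|g_t-G\mu|^2\Big)^{1/2}\ge\sqrt{T(1-1/b)}\,|G\mu|-1.$$
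Now (19) yields
$$R_T\ge2\lambda\big((1-1/b)|G\nu|^2-\nu^\top\Gamma\nu-o(1)\big)\log k.$$
We have $\log\log T=\log k+O(1)$. Let $k\to\infty$, and then let $b\to\infty$ and $\lambda\to1$.

*(ii).* For an affine filter, $\mathbb E_{\mu,\Sigma}g_t=\mathbb E_0g_t+\Phi_t\mu$, where $\Phi_t$ does not depend on $\Sigma$. Apply (19) with $\mu=T^{-1/3}\nu$. Jensen's inequality and (20) give
$$\sum_{t\le T}|(\Phi_t-G)\nu|^2\le T(\nu^\top\Gamma\nu+o(1)).$$
Hence $\sum_{t\le T}|\Phi_t\nu|\ge(\ell-o(1))T$, where $\ell=|G\nu|-(\nu^\top\Gamma\nu)^{1/2}>0$.

Differentiating the likelihood ratio at zero mean gives $\Phi_t\nu=\mathbb E_0[g_tS]$. By Cauchy–Schwarz and (21), $|\Phi_t\nu|\le q_t\sqrt t\,(1+o(1))$. Now apply (23).

*(iii).* We may assume $L^\top d\ne0$. Choose $\nu_1$ with $H\nu_1=L^\top d/|L^\top d|$. Put $\nu=T^{-2/3}\nu_1$ and $\Sigma=\Sigma(Nd+\nu)$, so that $\|\Sigma-\Sigma^*\|=O(T^{-2/3})$.

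For $\sigma=\pm1$, consider the admissible model with $x_0\sim\mathcal N(\sigma d,\hat\Sigma_0)$ and noise $\mathcal N(\sigma(Nd+\nu),\Sigma)$. The shifted state $x_t-\sigma d$ follows $\mathbb Q_{\sigma\nu,\Sigma}$ and has the same outputs. Expanding the square and using (12), the MSE is at least
$$|d|^2+2d^\top G\nu-2\sigma d^\top\mathbb E_{\sigma\nu,\Sigma}g_t+p(\Sigma)-O(\rho^t).$$
Lemma 3 and (6) give $p(\Sigma)=V^*-|d|^2-2d^\top N^\dagger\nu+O(|\nu|^2)$. Average over $\sigma$, sum over $t$, and use $G-N^\dagger=LH$. This gives
$$\sum_{t\le T}d^\top\big(\mathbb E_{\nu,\Sigma}g_t-\mathbb E_{-\nu,\Sigma}g_t\big)\ge2T^{1/3}|L^\top d|-O(\log T). \tag{24}$$

Take $\varrho$ from (22) at zero mean. The $t$-th summand of (24) is
$$\mathbb E_0\big[d^\top g_t\,\varrho\,(\Lambda^+-\Lambda^-)\big]\le|d|\,q_t\,\big(\mathbb E_{0,\Sigma}[\varrho\,(\Lambda^+-\Lambda^-)^2]\big)^{1/2}.$$
Uniformly for $t\le T$, we have $\mathcal I_t\to0$. Gaussian integration gives
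$$\mathbb E_{0,\Sigma}(\Lambda^+-\Lambda^-)^2=4\sinh\mathcal I_t,\qquad\mathbb E_{0,\Sigma}(\Lambda^+-\Lambda^-)^4=O(\mathcal I_t^2).$$
By (22), $\mathbb E_{0,\Sigma}(\varrho-1)^2\le\mathbb E_0\varrho^3-1\to0$. Another use of Cauchy–Schwarz therefore bounds the summand by $(2+o(1))|d|\,q_t\sqrt{\mathcal I_t}$.

Substituting (21) into this bound and using (24) gives
$$\sum_{t\le T}q_t\sqrt t\ge\big(|L^\top d|/|d|-o(1)\big)T.$$
The claim follows from (23). ∎

### C.4 Proof of Corollary 2

Under (b), we have $V^*=V^\circ$, and the proof of Theorem 2(ii) bounds the excess at time $t$ by $O(\rho^t)$.

If (c) holds strictly, the solutions of (4) and (5) coincide. Then $\Theta\succ I$, $\Pi=0$ and $\beta=0$, and $\kappa=0$ is equivalent to (b). The second statement follows from Theorems 1, 2(ii), 3 and 4(i)–(ii), on letting $\alpha\to1$.

If (c) fails, then $V^*>V^\circ$, so $d\ne0$. Simplicity of the eigenvalue gives $\Pi=dd^\top/|d|^2$, and hence $\beta=|L^\top d|^2/|d|^2$. The bounds of Theorems 3 and 4(iii) then agree. ∎
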